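# A Short Proof of the Competitive Ratio Bounds for Disentangled Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy DISC of Li, Liu and Yue controls a linear system using untrusted predictions of the latent components of its perturbations, and learns online how far to trust each component. We give a short, self-contained proof of its "best-of-both-worlds" competitive ratio bounds. One argument covers both linear and general Lipschitz mixing. As in the original proof, the latent variables and their predictions are bounded, the optimal cost grows linearly with the horizon, and the randomized version faces an instance fixed in advance. Examples show that the conditions on the predictions and on the optimal cost cannot be dropped. We need neither a stability assumption on the learned parameters nor invertibility of the mixing function. The window-size factor in the learning term improves to a constant of the system.

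## 1 Introduction

This paper concerns online control with predictions that may be wrong. Perturbations often have several sources, some much easier to forecast than others. Li, Liu and Yue [1] therefore attach a confidence parameter to each of $k$ latent sources and learn these parameters online. Their main result, Theorems 4.2 and 4.3 of [1], bounds the competitive ratio of the resulting policy DISC:

$$
\frac{\mathbb E\,J(\mathrm{DISC})}{J^\star}\le 1+O\left(\sum_{i=1}^k\frac{\bar\varepsilon(i)}{T/w+\bar\varepsilon(i)}\right)+O\left(\rho^{2w}+\frac{\bar\eta}{T}\right)+\text{learning term}. \tag{1}
$$

Here $T$ is the horizon, $w$ is the prediction window and $\rho<1$ is a decay rate. The quantities $\bar\varepsilon(i)$ and $\bar\eta$ are the errors in the $i$-th source and in the mixing parameter. The learning term is $O(w\sqrt{k/T})$ for linear mixing and $O(wk^2/\sqrt T)$ for general mixing.

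**Contributions.** We prove (1) for the same policy, with learning terms $O(\sqrt{k/T})$ and $O(k/\sqrt T)$. The hidden constants depend on the system. We assume bounded data, Lipschitz mixing, $J^\star=\Omega(T)$ and, for the randomized version, a fixed instance. The proofs in [1] use all of these conditions, although its theorem statements do not list them all.

The proof in [1] first analyzes every fixed confidence vector. It splits the cost into consistency and robustness errors, estimates these component by component, and optimizes the vector. It then compares DISC with the optimized policy, using imported regret bounds and a stability assumption. This is done once for each kind of mixing.

We avoid that tradeoff analysis. For $a_i=w\bar\varepsilon(i)/T$,

$$
\min\Big\{1,\sum_i a_i\Big\}\le\frac{2\sum_i a_i}{1+\sum_i a_i}\le 2\sum_i\frac{a_i}{1+a_i}=2\sum_i\frac{\bar\varepsilon(i)}{T/w+\bar\varepsilon(i)}. \tag{2}
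$$

So two bounds on the excess cost suffice. The first is $O(T)$, which is immediate from boundedness. The second is linear in the total error, and comes from comparing the learner with the single vector $\mathbf 1_k$. The whole proof is in Appendices B and C, which also prove the cost identity and both regret bounds.

**Related Work.** Appendix A discusses earlier work and the origin of each ingredient.

## 2 Problem Formulation

*Notational conventions.* We write $\|\cdot\|$ for the Euclidean and operator norms, $\circ$ for the entrywise product and $\mathbf e_i$ for a coordinate vector. Set $[T]=\{0,\dots,T-1\}$, $\mathcal I=[0,1]^k$, $\bar t=\min\{t+w-1,T-1\}$ and $\underline\tau=\max\{\tau-w+1,0\}$.

### 2.1 Linear Quadratic Control with Latent Perturbations

The state $x_t\in\mathbb R^n$, action $u_t\in\mathbb R^m$ and latent vector $s_t\in\mathbb R^k$ obey

$$
x_{t+1}=Ax_t+Bu_t+d_t,\qquad d_t:=f(s_t;\theta),
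$$

and the cost is

$$
J=\sum_{t\in[T]}\left(x_t^\top Qx_t+u_t^\top Ru_t\right)+x_T^\top Px_T .
$$

Here $Q,R\succ0$, $B\neq0$, and $(A,B)$ is stabilizable. The matrix $P\succ0$ solves the Riccati equation

$$
P=Q+A^\top PA-K^\top\Sigma K,\qquad \Sigma:=R+B^\top PB,\qquad K:=\Sigma^{-1}B^\top PA .
$$

The matrix $F:=A-BK$ satisfies $\|F^j\|\le C_F\rho^j$ for all $j\ge0$, with $\rho\in(0,1)$. Hence

$$
M_j:=\Sigma^{-1/2}B^\top(F^\top)^jP\quad\text{satisfies}\quad\|M_j\|\le C_M\rho^j,\qquad C_M:=C_F\|\Sigma^{-1/2}B^\top\|\|P\| .
$$

At time $t$ the controller receives predictions $\tilde s_{\tau|t}$ for $t\le\tau\le\bar t$ and an estimate $\tilde\theta_t$ of $\theta$.

**Assumption I.** All $s_t$ and $\tilde s_{\tau|t}$ lie in the ball $\mathcal S=\{\|s\|\le\bar s\}$, and $\theta,\tilde\theta_t\in\Theta$. On $\mathcal S\times\Theta$,

$$
\|f(s;\vartheta)-f(s';\vartheta')\|\le L_s\|s-s'\|+L_\theta\|\vartheta-\vartheta'\|, \tag{3}
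$$

and $\|f\|\le D$. We take $D>0$ with $D\ge L_s\bar s$.

For linear mixing, $f(s;\vartheta)=\vartheta s$ with $\|\vartheta\|\le\bar\theta$, we may take $L_s=\bar\theta$, $L_\theta=\bar s$ and $D=\bar\theta\bar s$.

In [1], the predictions are normalized in the proof of Lemma 5, Lemma 7 needs uniformly Lipschitz losses, and (3) is used in equation (42). The bound on the predictions is necessary (Example 2). The bound on the estimates $\tilde\theta_t$ is only a convenience, and Appendix D.3 removes it.

### 2.2 Performance Benchmark

Errors are measured against any one fixed representation $(s_t),\theta$ of the perturbations. Put $\varepsilon_{\tau|t}=s_\tau-\tilde s_{\tau|t}$, $\eta_t=\tilde\theta_t-\theta$, and

$$
\bar\varepsilon(i)=\sum_{t\in[T]}\sum_{\tau=t}^{\bar t}\left(\rho^{\tau-t}\varepsilon_{\tau|t}(i)\right)^2,\qquad \bar\varepsilon=\sum_{i=1}^k\bar\varepsilon(i),\qquad\bar\eta=\sum_{t\in[T]}\|\eta_t\|^2 .
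$$

Let $J^\star$ be the least cost when all $d_t$ are known in advance. We bound $\mathbb EJ/J^\star$ on every instance, which bounds the competitive ratio. For a randomized policy, the instance and its predictions do not depend on the policy's random draws. This is the quantity treated in [1, Appendix H].

**Assumption II.** $J^\star\ge\mu T$ for a constant $\mu>0$.

This condition is used at the end of Appendices E and H of [1], where it is inferred from $d_t\neq0$. By Lemma 1 below, it holds whenever the average of $\|d_t\|^2$ is bounded away from zero. The condition $d_t\ne0$ alone is not enough for (1) (Example 1).

## 3 The Disentangled Confidence Policy

Given a confidence vector $\lambda_t\in\mathcal I$, DISC takes the action

$$
u_t=-Kx_t-\Sigma^{-1/2}\sum_{\tau=t}^{\bar t}M_{\tau-t}\,f(\lambda_t\circ\tilde s_{\tau|t};\tilde\theta_t). \tag{4}
$$

Once $d_\tau$ is observed, it can evaluate the following residuals and loss, indexed as in [1, equation (19)]:

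$$
r_{\tau|t}(\lambda):=d_\tau-f(\lambda\circ\tilde s_{\tau|t};\tilde\theta_t),\qquad \zeta_\tau(\lambda):=\sum_{t=\underline\tau}^{\tau}\|M_{\tau-t}\,r_{\tau|t}(\lambda)\|^2 .
$$

It starts from any $\lambda_0\in\mathcal I$. It then follows the regularized leader for linear mixing, or the perturbed leader for general mixing:

$$
\lambda_t=\arg\min_{\lambda\in\mathcal I}\ \sum_{\ell<t}\nabla\zeta_\ell(\lambda_\ell)^\top\lambda+\frac1\beta\|\lambda-\lambda_0\|^2, \tag{FTRL}
$$

$$
\lambda_t\in\arg\min_{\lambda\in\mathcal I}\ \sum_{\ell<t}\zeta_\ell(\lambda)+\sigma_t^\top\lambda. \tag{FTPL}
$$

The coordinates of $\sigma_t$ are independent exponential variables of rate $\beta$. Ties have probability zero, since each minimizer is a supergradient of the minimum value, which is concave in $\sigma_t$. We break them lexicographically.

## 4 Main Results

Let $\kappa=\min\{w,\kappa_0\}$, where $\kappa_0\ge1$ is the constant of Lemma 2. It depends only on $A,B,Q,R$ and $\rho$. The notation $O(\cdot)$ hides dependence on $C_M,\rho,L_s,L_\theta,D,\mu$, on the system constant $c_0$ of Lemma 1, and on the constants in the choice of $\beta$.

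### 4.1 Linear Mixing

**Theorem 4.1** (Linear Mixing). *Let $f(s;\theta)=\theta s$ and let Assumptions I and II hold. For every $w\ge1$, DISC with (FTRL) and $\beta=\Theta(\sqrt{k/T})$ satisfies*

$$
\frac{J(\mathrm{DISC})}{J^\star}\le1+O\left(\sum_{i=1}^k\frac{\bar\varepsilon(i)}{T/w+\bar\varepsilon(i)}\right)+O\left(\rho^{2w}+\frac{\kappa\bar\eta}{T}\right)+O\left(\kappa\sqrt{\frac kT}\right).
$$

Since $\kappa$ is at most a constant of the system, this gives [1, Theorem 4.2] without the factor $w$ in the last term. No rank condition on $\theta$ is needed.

### 4.2 General Mixing

**Theorem 4.2** (General Mixing). *Let Assumptions I and II hold for an instance fixed in advance. For every $w\ge1$, DISC with (FTPL) and $\beta=\Theta(1/\sqrt T)$ satisfies*

$$
\frac{\mathbb E\,J(\mathrm{DISC})}{J^\star}\le1+O\left(\sum_{i=1}^k\frac{\bar\varepsilon(i)}{T/w+\bar\varepsilon(i)}\right)+O\left(\rho^{2w}+\frac{\kappa\bar\eta}{T}\right)+O\left(\frac{\kappa k}{\sqrt T}\right).
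$$

This gives [1, Theorem 4.3], with $\kappa k$ in place of $wk^2$ and without bijectivity of $f$. The coefficient of $\rho^{2w}$ does not depend on $\bar s$. The rate $\beta=\Theta(1/\sqrt{kT})$, which optimizes [1, Lemma 7], gives $\kappa k^{3/2}$ and so also suffices.

Neither theorem uses the stability hypothesis [1, Assumption 2]. Both apply to arbitrary raw predictions, with the raw errors on the right, if the controller first projects the predictions onto $\mathcal S$. Indeed, projection does not increase $\bar\varepsilon$, and the proof uses only this total until it applies (2).

## 5 Concluding Remarks

Under Assumptions I and II, the shape of (1) comes from a bound linear in the errors, capped by boundedness. In fact, the same proof gives (1) for the fixed choice $\lambda_t=\mathbf 1_k$. This is consistent with the impossibility result [1, Theorem 4.1], whose predictions grow with $T$. The benefit of learning appears in the finer bounds of Appendix D, whose leading terms do not involve $\bar s$.

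**Limitations and Future Directions.** Appendix D.2 recovers the form of the explicit bound [1, Theorem E.1], but not its numerical constants. Its coefficient of $\bar\eta$ is too small in general (Example 3). We do not treat adversaries that react to the random draws in (FTPL).

## A Related Work

**Control with Untrusted Predictions.** The model, the policy and the bound (1) are from [1], which builds on the scalar confidence parameter of [2]. Li [3] avoids a stability assumption by using a different policy, which learns a scalar confidence from delayed feedback. We know of no proof of the bounds for DISC other than that in [1].

**Linear Quadratic Control.** The cost identity in Lemma 1 is known [2, 4, 5], and a related lower bound on $J^\star$ appears in [2]. We include direct proofs. The inequality $\mathsf{Cost}\le w\,\mathsf{Loss}$ in Lemma 2 is the observation behind [1, Lemma 1]. The second half of Lemma 2 applies the classical Cayley–Hamilton argument for observability. It keeps a factor $w$ out of the term $\bar\eta/T$.

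**Online Learning.** The "be the leader" argument, the reuse of one random draw, and the comparison of shifted noise distributions follow [6]. The stability proof for (FTPL) is a condensed $\ell_\infty$ version of the coordinate-shift argument of Suggala and Netrapalli [8], which builds on [7]. Hazan [9, Theorem 14.2] treats Gaussian perturbations. Charging the use of old iterates to their total movement is standard in learning with memory [10].

## B Useful Lemmas

From now on, $C$ denotes a constant that depends only on $C_M$ and $\rho$ and may change between occurrences. The Cauchy–Schwarz inequality gives, for any finite sequence of vectors $y_j$,

$$
\Big\|\sum_{j\ge0}y_j\Big\|^2\le\frac1{1-\rho}\sum_{j\ge0}\rho^{-j}\|y_j\|^2. \tag{5}
$$

By Assumption I, for $\lambda,\lambda'\in\mathcal I$,

$$
\|r_{\tau|t}(\lambda)\|\le2D,\qquad\|r_{\tau|t}(\lambda)-r_{\tau|t}(\lambda')\|\le D\|\lambda-\lambda'\|_\infty. \tag{6}
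$$

Hence each $\zeta_\tau$ is Lipschitz for $\|\cdot\|_\infty$, with constant at most

$$
\sum_{j\geq 0}4C_M^2D^2\rho^{2j}\le G:=\left(\frac{2C_MD}{1-\rho}\right)^2 .
$$

### B.1 The Excess Cost

**Lemma 1.** *The actions (4) satisfy*

$$
J-J^\star=\sum_{t\in[T]}\Big\|\sum_{\tau=t}^{\bar t}M_{\tau-t}\,r_{\tau|t}(\lambda_t)+\sum_{\tau=t+w}^{T-1}M_{\tau-t}\,d_\tau\Big\|^2. \tag{7}
$$

*Moreover $J^\star\ge c_0W$, where $W:=\sum_t\|d_t\|^2$ and $c_0>0$ depends only on $A,B,Q,R$.*

*Proof.* For arbitrary actions, put $v_t=u_t+Kx_t$ and $y_t=Ax_t+Bu_t=Fx_t+Bv_t$. The Riccati equation gives

$$
x_t^\top Qx_t+u_t^\top Ru_t+y_t^\top Py_t=x_t^\top Px_t+v_t^\top\Sigma v_t .
$$

Define $q_T=0$, $q_t=Pd_t+F^\top q_{t+1}$ and $V_t=x_t^\top Px_t+2q_t^\top Fx_t$. Write $\equiv$ for equality up to terms independent of the actions. Since $x_{t+1}=y_t+d_t$, we have $V_{t+1}\equiv y_t^\top Py_t+2q_t^\top y_t$. Therefore

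$$
x_t^\top Qx_t+u_t^\top Ru_t+V_{t+1}-V_t\equiv v_t^\top\Sigma v_t+2q_t^\top Bv_t\equiv\|\Sigma^{1/2}v_t+\Sigma^{-1/2}B^\top q_t\|^2 .
$$

Summing over $t$ shows that $J$ is a constant plus the sum of these squares. An offline controller can make every square zero, so the constant is $J^\star$. Substituting (4) and $\Sigma^{-1/2}B^\top q_t=\sum_{\tau=t}^{T-1}M_{\tau-t}d_\tau$ gives (7).

For the last claim, $d_t=x_{t+1}-Ax_t-Bu_t$ implies

$$
\|d_t\|^2\le(1+\|A\|^2+\|B\|^2)\left(\|x_{t+1}\|^2+\|x_t\|^2+\|u_t\|^2\right).
$$

Sum along the optimal trajectory and use $P,Q,R\succ0$. $\square$

### B.2 Cost versus Loss

For an array $v=(v_{\tau|t}:t\in[T],\ t\le\tau\le\bar t)$ of vectors in $\mathbb R^n$, define

$$
\mathsf{Cost}(v)=\sum_{t}\Big\|\sum_{\tau=t}^{\bar t}M_{\tau-t}v_{\tau|t}\Big\|^2,\qquad \mathsf{Loss}(v)=\sum_t\sum_{\tau=t}^{\bar t}\|M_{\tau-t}v_{\tau|t}\|^2 .
$$

Both are nonnegative quadratic forms. So the value of either at $v+v'$ is at most twice the sum of its values at $v$ and $v'$.

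**Lemma 2.** *Every array satisfies $\mathsf{Cost}(v)\le w\,\mathsf{Loss}(v)$. If $v_{\tau|t}$ does not depend on $t$, then also $\mathsf{Cost}(v)\le\kappa_0\,\mathsf{Loss}(v)$, where $\kappa_0\geq1$ depends only on $A,B,Q,R,\rho$.*

*Proof.* The first claim is the Cauchy–Schwarz inequality.

For the second, the quadratic form $\sum_{j\ge0}\rho^{-j}\|M_jy\|^2$ on $\mathbb R^n$ is finite. By the Cayley–Hamilton theorem for $F^\top$, it vanishes wherever $\sum_{j<n}\|M_jy\|^2$ does. It is therefore at most $c$ times the latter form, for some $c\ge\rho^{-n}$. Thus

$$
\sum_{j<p}\rho^{-j}\|M_jy\|^2\le c\sum_{j<p}\|M_jy\|^2
$$

for $p\ge n$, and the same holds term by term for $p<n$. Apply (5) to $\mathsf{Cost}(v)$, group the terms by $\tau$, and use this inequality with $p=\tau-\underline\tau+1$. This gives $\kappa_0=c/(1-\rho)$. $\square$

### B.3 Movement and Regret

Set $\gamma=1/2$ for (FTRL) and $\gamma=8k$ for (FTPL), and let

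$$
\mathcal R:=\gamma\beta G^2T+k/\beta .
$$

By the AM–GM inequality, $\mathcal R\ge G$.

**Lemma 3.** *Let $\lambda_0,\dots,\lambda_T$ all be given by (FTRL) with linear mixing, or all by (FTPL) with one common draw $\sigma_t=\sigma$. Under Assumption I, for every $t\in[T]$ and every fixed $\lambda\in\mathcal I$,*

$$
\mathbb E\|\lambda_{t+1}-\lambda_t\|_\infty\le\gamma\beta G,\qquad\mathbb E\sum_{\tau\in[T]}\zeta_\tau(\lambda_\tau)\le\sum_{\tau\in[T]}\zeta_\tau(\lambda)+\mathcal R .
$$

*Proof.* In both rules, $\lambda_t$ minimizes $\Phi_t=\phi+\sum_{\ell<t}h_\ell$ over $\mathcal I$. The penalty $\phi$ is nonnegative and satisfies $\mathbb E\phi(\lambda)\le k/\beta$. The function $h_\ell$ is $\lambda\mapsto\nabla\zeta_\ell(\lambda_\ell)^\top\lambda$ for (FTRL) and $\zeta_\ell$ for (FTPL). In either case it is $G$-Lipschitz for $\|\cdot\|_\infty$.

*Movement of (FTRL).* The vector $\lambda_t$ is $\lambda_0-\frac\beta2\sum_{\ell<t}\nabla\zeta_\ell(\lambda_\ell)$ with each coordinate clipped to $[0,1]$. So each coordinate moves by at most $\beta G/2$.

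*Movement of (FTPL).* Let $\Delta=\|\lambda_{t+1}-\lambda_t\|_\infty$. Since $\Phi_t(\lambda_t)\le\Phi_t(\lambda_{t+1})$,

$$
\Phi_{t+1}(\lambda_t)\le\min\Phi_{t+1}+G\Delta .
$$

Fix $i$, and let $b^\pm$ be the value of $\lambda_{t+1}$ when $\sigma$ is replaced by $\sigma\pm2G\mathbf e_i$. For every $\nu\in\mathcal I$, the optimality of $b^\pm$ gives

$$
\pm2G\left(b^\pm(i)-\nu(i)\right)\le\Phi_{t+1}(\nu)-\Phi_{t+1}(b^\pm)\le\Phi_{t+1}(\nu)-\min\Phi_{t+1}.
$$

Taking $\nu=\lambda_{t+1}$ shows that $\lambda_{t+1}(i)$ lies in the interval $[b^+(i),b^-(i)]$. Call its length $\delta_i$. Taking $\nu=\lambda_t$ shows that $\lambda_t(i)$ lies within $\Delta/2$ of that interval. Hence $\Delta\le\max_i\delta_i+\Delta/2$, and so $\Delta\le2\sum_i\delta_i$.

Now $b^+(i)$ and $b^-(i)$ are values of the same $[0,1]$-valued function at $\sigma+2G\mathbf e_i$ and $\sigma-2G\mathbf e_i$. The laws of these two vectors are at total variation distance $1-e^{-4\beta G}\le4\beta G$. Thus $\mathbb E\delta_i\le4\beta G$ and $\mathbb E\Delta\le8k\beta G$.

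*Regret.* Sum the inequalities $h_t(\lambda_{t+1})\le\min\Phi_{t+1}-\min\Phi_t$ and use $\phi\ge0$ to get

$$
\sum_th_t(\lambda_{t+1})\le\phi(\lambda)+\sum_th_t(\lambda).
$$

Replacing each $\lambda_{t+1}$ on the left by $\lambda_t$ costs at most $\gamma\beta G^2T$ in expectation. Finally, $\zeta_t(\lambda_t)-\zeta_t(\lambda)\le h_t(\lambda_t)-h_t(\lambda)$. This is an equality for (FTPL). For (FTRL) it holds because $\zeta_t$ is a sum of squared norms of affine functions, and hence convex. $\square$

## C Proof of Theorems 4.1 and 4.2

Both theorems follow from an additive bound that does not need Assumption II.

**Theorem C.1.** *Let Assumption I hold and let $\beta>0$. Run DISC with (FTRL) and linear mixing, or with (FTPL) on a fixed instance. Then*

$$
\mathbb EJ-J^\star\le\min\Big\{GT,\ C\left(wL_s^2\bar\varepsilon+\kappa L_\theta^2\bar\eta+\kappa\mathcal R+\rho^{2w}W\right)\Big\}.
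$$

*Proof.* **Step 1: The Uniform Bound.** By (6) and $\|d_\tau\|\le D$, each of the $T$ terms of (7) lies in $[0,G]$. This gives the bound $GT$.

The $t$-th term of (7) is random only through $\lambda_t$. For (FTPL), we may therefore use one common draw $\sigma$ without changing $\mathbb EJ$. We may also let (FTPL) choose $\lambda_0$, which changes only the first term, by at most $G\le\mathcal R$. So Lemma 3 applies.

**Step 2: From Actions to Losses.** The cost (7) involves the array $r^{\mathrm{act}}=(r_{\tau|t}(\lambda_t))$. The learner is charged for the array $r=(r_{\tau|t}(\lambda_\tau))$, since $\mathsf{Loss}(r)=\sum_\tau\zeta_\tau(\lambda_\tau)$. By (5), (6) and $\|\lambda_t-\lambda_\tau\|_\infty\le1$,

$$
\mathsf{Cost}(r^{\mathrm{act}}-r)\le CG\sum_t\sum_{\tau=t}^{\bar t}\rho^{\tau-t}\|\lambda_t-\lambda_\tau\|_\infty .
$$

Lemma 3 gives $\mathbb E\|\lambda_t-\lambda_\tau\|_\infty\le(\tau-t)\gamma\beta G$. Since $\sum_jj\rho^j<\infty$, the right side has expectation at most $C\mathcal R$.

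For the tails in (7), apply (5) with $j=\tau-t-w$:

$$
\sum_t\Big\|\sum_{\tau=t+w}^{T-1}M_{\tau-t}d_\tau\Big\|^2\le C\rho^{2w}\sum_t\sum_{\tau=t+w}^{T-1}\rho^{\tau-t-w}\|d_\tau\|^2\le C\rho^{2w}W .
$$

Together these give

$$
\mathbb EJ-J^\star\le C\left(\mathbb E\,\mathsf{Cost}(r)+\mathcal R+\rho^{2w}W\right). \tag{8}
$$

**Step 3: Comparison with Full Confidence.** Any array with $\|v_{\tau|t}\|\le L_s\|\varepsilon_{\tau|t}\|+L_\theta\|\eta_t\|$ satisfies

$$
\mathsf{Loss}(v)\le C\left(L_s^2\bar\varepsilon+L_\theta^2\bar\eta\right),\qquad\mathsf{Cost}(v)\le C\left(wL_s^2\bar\varepsilon+L_\theta^2\bar\eta\right). \tag{9}
$$

The first bound follows from the definitions. For the second, use Cauchy–Schwarz over the window for the $\varepsilon$ terms, and sum a geometric series for the $\eta$ terms.

Let $z_{\tau|t}=d_\tau-f(\lambda_\tau\circ s_\tau;\theta)$ be the residual that exact predictions would leave. By (3), the bounds (9) apply to both $(r_{\tau|t}(\mathbf 1_k))$ and $r-z$. So Lemma 3 with $\lambda=\mathbf 1_k$ yields

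$$
\mathbb E\,\mathsf{Loss}(r)\le C\left(L_s^2\bar\varepsilon+L_\theta^2\bar\eta\right)+\mathcal R .
$$

Since $z_{\tau|t}$ does not depend on $t$, Lemma 2 gives $\mathsf{Cost}(z)\le\kappa\,\mathsf{Loss}(z)$. Hence

$$
\begin{aligned}
\mathsf{Cost}(r)&\le2\kappa\,\mathsf{Loss}(z)+2\,\mathsf{Cost}(r-z)\\
&\le4\kappa\,\mathsf{Loss}(r)+4\kappa\,\mathsf{Loss}(r-z)+2\,\mathsf{Cost}(r-z).
\end{aligned}
$$

Take expectations, apply (9) to $r-z$, and substitute in (8). As $1\le\kappa\le w$, this proves the second bound. $\square$

*Proof of Theorems 4.1 and 4.2.* Divide the bound of Theorem C.1 by $J^\star\ge\max\{\mu T,c_0W\}$:

$$
\frac{\mathbb EJ}{J^\star}\le1+O\left(\min\Big\{1,\frac{w\bar\varepsilon}{T}\Big\}\right)+O\left(\frac{\kappa\bar\eta}T+\frac{\kappa\mathcal R}T\right)+\frac{C}{c_0}\rho^{2w}.
$$

Apply (2) to the minimum. The stated choices of $\beta$ give $\mathcal R=O(\sqrt{kT})$ for (FTRL) and $\mathcal R=O(k\sqrt T)$ for (FTPL). $\square$

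## D Refinements

Neither this appendix nor the next is needed for the proof above.

### D.1 A Component-Wise Bound

In the setting of Theorem C.1, combine (8) with $\mathsf{Cost}\le w\,\mathsf{Loss}$ and Lemma 3. For every $\lambda\in\mathcal I$,

$$
\mathbb EJ-J^\star\le C\Big(w\sum_\tau\zeta_\tau(\lambda)+w\mathcal R+\rho^{2w}W\Big). \tag{10}
$$

Let $S(i)=\sum_ts_t(i)^2$. Choose $\lambda(i)=1$ if $\bar\varepsilon(i)\le S(i)$, and $\lambda(i)=0$ otherwise. The $i$-th coordinate of $s_\tau-\lambda\circ\tilde s_{\tau|t}$ is then $\varepsilon_{\tau|t}(i)$ or $s_\tau(i)$, respectively. So (3) and (10) give

$$
\mathbb EJ-J^\star\le Cw\Big(L_s^2\sum_{i=1}^k\min\{\bar\varepsilon(i),S(i)\}+L_\theta^2\bar\eta+\mathcal R\Big)+C\rho^{2w}W .
$$

In the leading term, a badly predicted source is charged only for its own energy.

### D.2 The Explicit Form for Linear Mixing

For linear mixing, $r_{\tau|t}(0)=d_\tau$, so $\sum_\tau\zeta_\tau(0)\le CW\le CJ^\star/c_0$. Run (FTRL) with $\beta=\sqrt{k/T}/G$, and take the better of Theorem C.1 and (10) at $\lambda=0$. The inequalities in (2), with $a_i=c_0\bar\theta^2\bar\varepsilon(i)/J^\star$, give

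$$
\frac J{J^\star}\le1+C\left(w\bar\theta^2\sum_{i=1}^k\frac{\bar\varepsilon(i)}{c_0\bar\theta^2\bar\varepsilon(i)+J^\star}+\frac{\bar s^2}{J^\star}\Big(\kappa\bar\eta+\bar\theta^2\rho^{2w}T+w\bar\theta^2\sqrt{kT}\Big)\right).
$$

This needs only Assumption I and $J^\star>0$. It has the form of [1, Theorem E.1], with $\bar\theta$ in place of the smaller $\sigma_{\min}(\theta)$ in the denominator. It also has the system constant $\kappa$ in front of $\bar\eta$, and Example 3 shows that such a factor is needed.

### D.3 Unbounded Mixing Estimates

Theorems 4.1 and 4.2 hold with no bound on $\tilde\theta_t$. Suppose that $f$ is linear with $\|\theta\|\le\bar\theta$, or that Assumption I holds with $\|f\|\le D$ required only at the true $\theta$. Then (6) holds with $D+L_\theta\|\eta_t\|$ in place of $D$.

Consequently $\zeta_\tau$ has a Lipschitz constant $G_\tau=2G+g_\tau$, where $g_\tau\ge0$ and $\sum_\tau g_\tau\le CL_\theta^2\bar\eta$. The movement argument of Lemma 3 gives

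$$
G_\tau\,\mathbb E\|\lambda_{\tau+1}-\lambda_\tau\|_\infty\le G_\tau\min\{1,\gamma\beta G_\tau\}\le9\gamma\beta G^2+3g_\tau,
$$

as one sees by separating the cases $g_\tau\le G$ and $g_\tau>G$. So the expected regret, and $G$ times the expected total movement, are both at most $C(\mathcal R+L_\theta^2\bar\eta)$.

The bounds in Steps 1 and 2 thus change only by constant factors and an added $CL_\theta^2\bar\eta$. The estimates (9) still apply, because they need Lipschitz continuity in $s$ only at the true $\theta$. All extra terms are absorbed by $O(\kappa\bar\eta/T)$.

## E Examples

All three examples have $k=1$, $x_0=0$, $\rho=1/2$ and linear mixing, with (FTRL) tuned as in Theorem 4.1.

The first two use the scalar system $A=B=R=1$, $Q=1/2$, with $\theta=\tilde\theta_t=1$. Then $P=1$ and $M_j=2^{-j}/\sqrt2$. The actions $u_t=-s_t$ show that $J^\star\le\sum_ts_t^2$.

**Example 1** (Nonzero perturbations do not suffice). Let $s_t=2^{-t}$. Let the predictions made at time $0$ be zero and all later ones exact. Then $\bar\varepsilon\le16/15$ and $J^\star\le4/3$, while the first term of (7) is at least $1/2$. So $J/J^\star\ge11/8$, although the right side of (1) tends to $1$ for $w=\lceil\log T\rceil$.

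In the next two examples, $w$ is fixed and $T\to\infty$. All $\zeta_\tau$ with $\tau\ge w-1$ equal one strongly convex quadratic, whose minimizer $\lambda^*$ lies in $[0,1]$. Lemma 3 then gives $\frac1T\sum_t(\lambda_t-\lambda^*)^2\to0$. We may therefore evaluate (7) at $\lambda^*$, with error $o(T)$.

**Example 2** (The size of the predictions matters). Let $s_t=1$ and $w\ge16$. Let $\tilde s_{t+j|t}=2^jp_j$, where $p_0=1$ and $p_j=w^{-1/2}$ for $1\le j<w$. Then

$$
\lambda^*=\frac{\sum_j2^{-j}p_j}{\sum_jp_j^2}\in[1/2,1],\qquad\sum_jp_j\ge\sqrt w .
$$

For $t\le T-w$, the $t$-th term of (7) at $\lambda^*$ is at least $\frac12(\sqrt w/2-2)^2$. Hence

$$
\liminf_{T\to\infty}J/J^\star\ge1+(\sqrt w-4)^2/8 .
$$

Assumption II holds with $\mu=c_0$, and the sum in (1) is at most $1$. So (1) cannot hold for all $w$ with constants independent of the size of the predictions.

**Example 3** (The coefficient of $\bar\eta$). Let $A\mathbf e_j=\mathbf e_{j+1}/2$ for $j<n$ and $A\mathbf e_n=0$. Let $B=\mathbf e_1$, $R=1$ and $Q=I-A^\top A$. Then $P=I$, $F=A$ and $C_F=1$. Also $M_jy=2^{-j}y(j+1)/\sqrt2$ for $j<n$, and $M_j=0$ otherwise.

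Take $w\ge n$, $s_t=\tilde s_{\tau|t}=1$, $\theta(j+1)=2^{j-n}$ and $\tilde\theta_t=\theta+2^{-n}\sqrt n\,\mathbf e_1$. Then $\bar\varepsilon=0$, $\bar\eta=n4^{-n}T$ and, for $\tau\geq w-1$,

$$
\zeta_\tau(\lambda)=\frac{4^{-n}}2\left[\left(1-\lambda(1+\sqrt n)\right)^2+(n-1)(1-\lambda)^2\right],\qquad\lambda^*=\frac12 .
$$

For $t\le T-n$, the $t$-th term of (7) at $\lambda^*$ is $4^{-n}(n-\sqrt n)^2/8$. Therefore

$$
(J-J^\star)/\bar\eta\longrightarrow(\sqrt n-1)^2/8\qquad\text{for every }w\ge n .
$$

This limit is unbounded in $n$, while $C_M,\rho,\bar s$ and $\bar\theta$ stay bounded. The coefficient of $\bar\eta$ in [1, Theorem E.1] equals $8$ for these systems, which is too small when $n=100$ and $w$ is large. Theorems 4.2 and 4.3 of [1] are unaffected once their constants are allowed to depend on the system.
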